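\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ci}{\mathrel{\perp\mspace{-10mu}\perp}}

\title{Contemporaneous Granger Causality Discovery:\\
A Counterexample, a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Granger causality can be extended to contemporaneous links by admitting current
values as covariates. The main theorem of Murphy and Benavoli (arXiv:2601.09579)
states that two rounds of such regressions recover the true adjacencies when
there are no contemporaneous colliders. We show that this theorem is false as
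stated: it fails on a linear Gaussian system of four series, even when every
regression selects its variables perfectly. We then modify the second round, so
that it also tries one contemporaneous neighbour at a time, and prove the full
conclusion under the original assumptions. The proof takes two short paragraphs
and needs no analysis of paths. For $n_t$ series, the corrected algorithm
asymptotically uses at most $4n_t-2$ regressions and orients every edge that is
fixed by the Markov equivalence class. As in the original work, consistency of
the variable selection step is an assumption.
\end{abstract}

\section{Introduction}

Granger causality (GC) \cite{granger} declares a link from one time series to
another when the past of the first helps to predict the second. Effects that act
within one sampling interval fall outside this definition. Murphy and Benavoli
\cite{mb} propose to find them by running a variable-selecting Gaussian process
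regression, $GP_{SIC}$, twice for each series. Their Theorem~1 asserts that the
resulting adjacencies are asymptotically correct, and their Theorem~2 that the
orientations are correct. We aim to reach these conclusions by as simple an
argument as possible.

Our first contribution is to show that this cannot be done for the algorithm as
it stands. Section~\ref{sec:twopass} gives counterexamples, and shows that no
other choice of two variable selections per series would succeed. We know of no
earlier correction, or other proof, of these theorems.

The tools for a repair are classical. Conditioning on all other variables leaves
a dependence on the Markov blanket, which consists of parents, children and
co-parents \cite{pearl}. This has been used for structural vector
autoregressions \cite{rtw}, and the methods of \cite{mt,pe} remove the
co-parents by searching over conditioning sets. The closest work is PCMCI$+$
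\cite{runge}, which is consistent without any restriction on colliders. Runge
points out that conditioning on the past alone leaves open the paths through
contemporaneous parents, and this is the mechanism behind our counterexample.
His remedy is to condition on a superset of the lagged parents together with
subsets of the contemporaneous neighbours, in an iterated sequence of
conditional independence tests.

Our second contribution is to apply this remedy under the assumptions of
\cite{mb}, where both the algorithm and its proof become very short. A variable
has at most one contemporaneous parent, so single neighbours are the only
nonempty subsets needed, and there is no iteration. One factorisation of the
density replaces the case analysis of paths in \cite[Lemma~2]{mb}, and the
spurious edges never have to be characterised. Section~\ref{sec:ours} states the
resulting theorems, together with what remains true of the original algorithm.
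Section~\ref{sec:results} works through an example. All proofs are in the
supplementary material.

\subsection{Structural Causal Model}

Fix the number of series $n_t$ and the lag order $m$. Let $V$ be the set of
current variables $X_{bt}$, let $L$ be the set of lagged variables
$X_{a(t-\tau)}$ with $1\le\tau\le m$, and put $W=L\cup V$. We abbreviate
$X_{bt}$ to $b$. Write $P(b)\subseteq L$ for the lagged parents of $b$, and
$D(b),C(b)\subseteq V$ for its contemporaneous parents and children. The
assumptions of \cite{mb} on the model are the following.
\begin{enumerate}
\item[(A1)] The process is stationary and causally sufficient, with an acyclic
graph and equations $X_{bt}=f_b(D(b),P(b))+\epsilon_{bt}$ driven by independent
Gaussian noise. It satisfies the Markov condition: given its parents, a variable
is independent of its other non-descendants.
\item[(A2)] Faithfulness holds: variables that are $d$-connected given a set are
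dependent given that set. The special case of two adjacent variables is called
adjacency faithfulness.
\item[(A3)] There is no contemporaneous collider $a\to b\leftarrow c$ with
$a,b,c\in V$. That is, $|D(b)|\le1$ for every $b$.
\end{enumerate}
Any cycle in the skeleton of a directed acyclic graph contains a collider. Hence,
by (A3), the contemporaneous edges form a forest.

\subsection{Granger Causality as Variable Selection}

For $b\in V$ and $S\subseteq W\setminus\{b\}$, let $\hat R(b,S)\subseteq S$ be
the set of covariates retained when $b$ is regressed on $S$ using $n$
observations. Its intended limit is
\[
R(b,S)=\{v\in S:\ b\text{ and }v\text{ are dependent given }S\setminus\{v\}\}.
\]
\begin{enumerate}
\item[(A4)] For each fixed $b$ and $S$, $\Pr[\hat R(b,S)=R(b,S)]\to1$ as
$n\to\infty$.
\end{enumerate}
This is a premise in \cite{mb} as well. There, the proof of Lemma~1 identifies
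the output of $GP_{SIC}$ with conditional dependence by assuming that the
optimiser learns correct hyperparameters. We state the premise explicitly, and
we do not claim to prove it for $GP_{SIC}$. Our results, positive and negative,
apply to any selection rule that satisfies it.

\begin{remark}\label{rem:ls}
For stable linear Gaussian systems such a rule is easy to give. There
$v\in R(b,S)$ exactly when its population regression coefficient is nonzero.
Least squares estimates the coefficients with error $O_p(n^{-1/2})$, because the
sample covariances converge at that rate \cite{lut}. Retaining the estimates
larger than $n^{-1/4}$ in absolute value therefore satisfies (A4).
\end{remark}

\section{The two-pass method for contemporaneous Granger causality}
\label{sec:twopass}

\subsection{Presentation of the Method}

The first pass of \cite[Algorithm~2]{mb} regresses each $b\in V$ on
$W\setminus\{b\}$. We join two current variables if either is retained for the
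other, and write $N(b)$ for the resulting neighbours of $b$. For
$Z\subseteq V\setminus\{b\}$, define
\begin{equation}\label{eq:M}
M(b)=\hat R(b,W\setminus\{b\})\cap L,
\qquad
M(b\mid Z)=\hat R(b,M(b)\cup Z)\cap L.
\end{equation}
The second pass reports $Q(b)=M(b\mid\emptyset)$ as the lagged parents of $b$.

Orientation uses the triples $u\to c-b$ in which $u\in Q(c)\setminus Q(b)$ and
no other neighbour $d$ of $b$ has $u\in Q(d)$. Rule (O1) sets $b\to c$ if
$u\in M(b)$. Rule (O2) sets $c\to b$ if $u\notin M(b)$.\footnote{We take (O2)
from the proof of Theorem~2 in \cite{mb}. The pseudocode there has $\in$ where
the proof has $\notin$. As printed, that branch could never be executed, since
it asks for an unshielded triple to be shielded.} Finally, rule (O3) sets
$c\to b$ for an edge that is still undirected and lies in a contemporaneous
triple $a\to c-b$.

\subsection{Two Passes Are Not Enough}

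Consider four series with independent standard Gaussian noise:
\begin{equation}\label{eq:example}
\begin{aligned}
X_{0t}&=\epsilon_{0t}, &
X_{at}&=X_{0(t-1)}+\epsilon_{at},\\
X_{bt}&=X_{at}+\epsilon_{bt},\qquad &
X_{ct}&=X_{bt}+X_{0(t-1)}+\epsilon_{ct}.
\end{aligned}
\end{equation}
With $u=X_{0(t-1)}$, the graph is $u\to a\to b\to c\leftarrow u$.

\begin{proposition}\label{prop:counter}
Assume (A4).
\begin{enumerate}
\item[(a)] System \eqref{eq:example} satisfies (A1)--(A3), and the two-pass
method reports the false edge $u\to b$ with probability tending to one.
\item[(b)] There is a linear Gaussian system of six series satisfying
(A1)--(A3) on which, with probability tending to one, rule (O2) reverses a true
contemporaneous edge.
\end{enumerate}
\end{proposition}

The error lies in step (b) of the proof of Theorem~1 in \cite{mb}. Discarding
the current covariates does close the path $u\to c\leftarrow b$, but it also
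reopens the path $u\to a\to b$. A better choice of covariates for the two passes
cannot remove the difficulty.

\begin{proposition}\label{prop:lower}
Let $n_t=4$ and $m=1$. Consider a deterministic procedure that learns about the
model only by querying the exact sets $R(b,S)$, possibly adaptively, and that
uses each $b\in V$ as the response at most twice. Then it returns wrong
adjacencies for some model satisfying (A1)--(A3).
\end{proposition}

\section{A consistent method for contemporaneous Granger causality}
\label{sec:ours}

The regression that isolates $P(b)$ is the one on $M(b)\cup D(b)$. We do not
know $D(b)$, but it is either empty or a single neighbour of $b$. A wrong guess
never removes a true parent, so Algorithm~\ref{alg:ours} tries every guess and
intersects the answers. The same regressions then supply the orientations.

\begin{algorithm}[ht]
\caption{Contemporaneous GC with one neighbour at a time}\label{alg:ours}
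\begin{algorithmic}[1]
\Statex \textbf{Adjacencies}
\State Run the first pass, obtaining $N(b)$ and $M(b)$ for every $b\in V$.
\State For every $b\in V$, set
$\hat P(b)=M(b\mid\emptyset)\cap\bigcap_{c\in N(b)}M(b\mid\{c\})$.
\State Draw $u\to b$ for each $u\in\hat P(b)$, and $b-c$ for each $c\in N(b)$.
\Statex \textbf{Orientations}
\For{each edge $b-c$ with $\hat P(b)\neq\hat P(c)$}
\State Name its ends so that there is some $u\in\hat P(c)\setminus\hat P(b)$.
\State Orient $b\to c$ if $u\in M(b\mid\{c\})$, and $c\to b$ otherwise.
\EndFor
\State While there is a triple $a\to c-b$ in $V$, orient $c\to b$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adj}
Under (A1)--(A4), with probability tending to one, Algorithm~\ref{alg:ours}
returns exactly the true lagged and contemporaneous adjacencies and fits at most
$4n_t-2$ regressions. Of (A2), only adjacency faithfulness is needed.
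\end{theorem}

Following \cite{vp}, we call two directed acyclic graphs Markov equivalent if
they have the same adjacencies and the same unshielded colliders.

\begin{theorem}\label{thm:orient}
Under (A1)--(A4), with probability tending to one, every arrow returned by
Algorithm~\ref{alg:ours} is correct. Moreover, every edge left undirected is
reversed in some Markov equivalent time series graph satisfying (A3).
\end{theorem}

It is known that a contemporaneous edge has a determined direction when its ends
have different lagged parents; see \cite[Sec.~2.2]{reale}. The last step of the
algorithm is Meek's first rule \cite{meek}. The same proofs show how much of the
original claim survives.

\begin{corollary}\label{cor:old}
Under (A1)--(A4), the following hold for the unmodified two-pass method with
probability tending to one. Its contemporaneous adjacencies are correct, it
misses no lagged edge, and rule (O1) makes no error. A false lagged edge can
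point only to the middle variable of a contemporaneous chain $a\to b\to c$. If
there is no such chain, all its adjacencies and orientations are correct.
\end{corollary}

\section{Results}\label{sec:results}

Table~\ref{tab:example} lists the population regressions of $b$ in system
\eqref{eq:example}. They are computed exactly from the covariance matrix
\eqref{eq:sigma}.

\begin{table}[ht]
\centering
\caption{Regressions with response $b$ in system \eqref{eq:example}.}
\label{tab:example}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Regression & Covariates & Conditional mean of $b$ & Is $u$ retained?\\
\hline
First pass & $W\setminus\{b\}$ & $(a+c-u)/2$ & yes\\
$Z=\emptyset$ & $u$ & $u$ & yes\\
$Z=\{a\}$ & $u,a$ & $a$ & no\\
$Z=\{c\}$ & $u,c$ & $(2c-u)/3$ & yes\\
\hline
\end{tabular}
\end{table}

The two-pass method sees only the first two rows and keeps $u\to b$. Both are
linear regressions with Gaussian errors and large coefficients, so the failure
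is not due to a weak signal or to misspecification. Algorithm~\ref{alg:ours}
uses the third row to delete $u\to b$ and to orient $a\to b$, and the fourth to
orient $b\to c$. It thus recovers the whole graph.

\section{Conclusions}

The consistency theorem of \cite{mb} is false in general, and true when there is
no contemporaneous chain of two edges. Two further regressions per
contemporaneous edge restore its conclusion for the whole of the original model
class, with a short proof and with complete orientation. For stable linear
Gaussian systems, Remark~\ref{rem:ls} supplies a selection rule satisfying (A4).
We leave open the question of when $GP_{SIC}$ itself selects variables
consistently, and we have not studied finite-sample performance. The kernel
unification results of \cite{mb} are not affected by our counterexamples.

\newpage
\section*{Supplementary Material}

There are finitely many pairs $(b,S)$. By (A4), the event that $\hat R=R$ for
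all of them has probability tending to one. We work on this event throughout,
which also takes care of covariate sets that are chosen from the data.

\subsection*{Proof of the Corrected Algorithm}

Two facts follow directly from the definition of $R$.
\begin{enumerate}
\item[(i)] Every parent of $b$ that lies in $S$ lies in $R(b,S)$. This is
adjacency faithfulness.
\item[(ii)] If the conditional law of $b$ given $S$ depends only on
$T\subseteq S$, then $R(b,S)\subseteq T$. Indeed, omitting a variable of
$S\setminus T$ leaves that law unchanged.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:adj}]
\emph{Contemporaneous edges.} The chain rule in a causal order and the Markov
condition give $p(V\mid L)=\prod_{c\in V}p(c\mid D(c),P(c))$. By (A3), every
child $c\in C(b)$ has $D(c)=\{b\}$. Keeping the factors that involve $b$, we get
\begin{equation}\label{eq:factor}
p(b\mid W\setminus\{b\})\ \propto\
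p(b\mid D(b),P(b))\prod_{c\in C(b)}p(c\mid b,P(c)).
\end{equation}
The only current variables on the right are $b$ and its true neighbours, so by
(ii) the first pass joins no false pair. By (i) it joins every true pair. Hence
$N(b)=D(b)\cup C(b)$.

\emph{Lagged edges.} Applying (i) to both regressions in \eqref{eq:M} gives
$P(b)\subseteq M(b\mid Z)$ for every $Z$. The set $M(b)\cup D(b)$ contains all
parents of $b$ and no descendant of $b$. So the Markov condition and (ii) give
\begin{equation}\label{eq:key}
M(b\mid D(b))=P(b).
\end{equation}
Since $D(b)\subseteq N(b)$ and $|D(b)|\le1$, this is one of the sets that the
algorithm intersects. Hence $\hat P(b)=P(b)$.

The contemporaneous forest has at most $n_t-1$ edges, so the number of
regressions is $2n_t+\sum_b|N(b)|\le4n_t-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orient}]
The adjacencies are correct by Theorem~\ref{thm:adj}, and lagged edges point
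forward in time. Take an edge $b-c$ and $u\in P(c)\setminus P(b)$. If $c\to b$,
then $D(b)=\{c\}$, and \eqref{eq:key} gives $u\notin M(b\mid\{c\})$. If
$b\to c$, then the path $u\to c\leftarrow b$ is open whenever we condition on
$c$. So (A2) gives first $u\in M(b)$ and then $u\in M(b\mid\{c\})$. The
\textbf{for} loop is therefore correct, and the last step is correct by (A3).

For the second claim, let $K$ be a connected component of the edges left
undirected. It is a tree whose vertices all have the same lagged parents. None
of them has a contemporaneous parent outside $K$, since that arrow would have
triggered the last step. Choose any vertex of $K$ as a root and direct $K$ away
from it, at every time point, leaving all other true arrows unchanged. The new
graph is acyclic and satisfies (A3). In neither the true graph nor the new one
does an edge of $K$ belong to an unshielded collider, because any other parent
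of its head is lagged and so is also a parent of its tail. The two graphs are
thus Markov equivalent. Rooting $K$ at the true head of a given edge reverses
that edge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
The first pass is common to both methods, so the contemporaneous adjacencies are
correct. By (i), (ii) and \eqref{eq:factor},
\begin{equation}\label{eq:sandwich}
P(b)\subseteq Q(b)\subseteq M(b)\subseteq P(b)\cup\bigcup_{c\in C(b)}P(c).
\end{equation}
Hence $Q(b)=P(b)$ if $C(b)=\emptyset$. By \eqref{eq:key}, the same holds if
$D(b)=\emptyset$.

If (O1) applies to $u\to c-b$, then $u\in M(b)\setminus P(b)$. By
\eqref{eq:sandwich}, $u\in P(d)\subseteq Q(d)$ for some child $d$ of $b$. The
condition on the triple forces $d=c$, so $b\to c$ is correct.

Suppose now that there is no contemporaneous chain, so that $Q=P$. If (O2)
applies, then $u\in P(c)$ and $u\notin M(b)$. An edge $b\to c$ would give
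$u\in M(b)$ by (A2), so $c\to b$ is correct. Rule (O3) is then correct by (A3).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:counter}}

\paragraph{Construction.}
Let $H$ be a directed acyclic graph on $u,x_1,\dots,x_k$ in which $u$ has no
parent and each $x_i$ has at most one parent other than $u$. Take a linear
Gaussian model that is faithful to $H$. One exists, because for any finite
directed acyclic graph the unfaithful choices of coefficients and noise
variances have Lebesgue measure zero \cite[Theorem~3.2]{sgs}. After rescaling
the variables, all noise variances equal one.

Take independent copies of this model indexed by $t\in\mathbb Z$, and call the
$t$-th copy $(X_{0(t-1)},X_{1t},\dots,X_{kt})$. This defines a stationary system
of $k+1$ series with $m=1$. Its graph is a disjoint union of copies of $H$, and
the corresponding blocks of variables are independent. So the Markov condition
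and faithfulness pass from one block to the whole process, and (A1)--(A3) hold.

\begin{proof}
(a) System \eqref{eq:example} consists of independent blocks of this kind, so it
remains to check that its particular coefficients are faithful. In the order
$(u,a,b,c)$, the covariance matrix and its inverse are
\begin{equation}\label{eq:sigma}
\Sigma=\begin{pmatrix}1&1&1&2\\1&2&2&3\\1&2&3&4\\2&3&4&7\end{pmatrix},
\qquad
\Sigma^{-1}=\begin{pmatrix}3&-1&1&-1\\-1&2&-1&0\\1&-1&2&-1\\-1&0&-1&1\end{pmatrix}.
\end{equation}
No pair is marginally independent. By $\Sigma^{-1}$, the only independence given
two variables is $a\ci c\mid\{u,b\}$. Two variables $i,j$ are independent given
a single variable $k$ exactly when
$\Sigma_{ij}\Sigma_{kk}-\Sigma_{ik}\Sigma_{jk}=0$. The twelve values of this
expression are
\[
\begin{array}{c|rrrrrr}
k\ \backslash\ ij&ua&ub&uc&ab&ac&bc\\ \hline
u& & & &1&1&2\\
a& &0&1& & &2\\
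b&1& &2& &1& \\
c&1&-1& &2& &
\end{array}
\]
so the only further independence is $u\ci b\mid a$. Both independences are
$d$-separations, which proves faithfulness.

The lagged variables other than $u$ belong to another block. As
$(\Sigma^{-1})_{ub}\ne0$, the first pass gives $M(b)=\{u\}$. As
$\Sigma_{ub}\neq0$, the second pass gives $Q(b)=\{u\}$. But $P(b)=\emptyset$.

(b) Apply the construction to
$u\to x_1\to x_2\to x_3\to x_4\to x_5\leftarrow u$. By \eqref{eq:sandwich} and
(A2),
\[
M(x_1)=M(x_4)=M(x_5)=\{u\},\qquad M(x_2)=M(x_3)=\emptyset.
\]
Each $x_i$ is a descendant of $u$ and hence marginally dependent on it, so
$Q(x_i)=M(x_i)$. The triples used for orientation are therefore
$u\to x_1-x_2$ and $u\to x_4-x_3$. On the second, (O2) outputs $x_4\to x_3$,
which is wrong. The first triple concerns a different edge and (O3) acts only on
undirected edges, so the error remains in the output.
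\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lower}}

We compare one graph with several others that lack a single adjacency, a device
used for conditional independence queries in \cite{zsu}.

\begin{proof}
Apply the construction to four graphs on $u,a,b,c$. Each contains $u\to a$ and
$u\to c$, and their other edges are
\[
H_0:\ a\to b\to c,\ \ u\to b;\qquad
H_1:\ a\to b\to c;\qquad
H_2:\ a\leftarrow b\leftarrow c;\qquad
H_3:\ a\leftarrow b\to c.
\]
By the Markov condition and faithfulness, the answer to any query is determined
by the $d$-separations within a block. In all four graphs, $a$ and $c$ are
separated by $\{u,b\}$ and by no other subset of the block. The only other
nonadjacent pair is $u,b$ in $H_1,H_2,H_3$. Its unique separating set is
$Z_1=\{a\}$, $Z_2=\{c\}$ and $Z_3=\emptyset$, respectively. Thus a query can
distinguish $H_i$ from $H_0$ only if its response is $b$ and
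$S\cap\{a,c\}=Z_i$.

Run the procedure on $H_0$. It makes at most two queries with response $b$, so
it misses some $Z_i$. On $H_i$ it then makes the same queries, receives the same
answers and returns the same graph. But $H_0$ and $H_i$ have different
adjacencies.
\end{proof}

\end{document}
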